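# Limits of Bipartite Euclidean Embedding: The Alignment Problem Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint Euclidean map of two sets of objects must often be inferred from cross-set relations alone. Chen, Chen and Zhang (2026) reduce this task, in latent dimension $K$, to an alignment problem with $K^2+K+1$ parameters. Under a Jacobian condition, they show that a global solution has error linear in the signal error $\xi$. We determine what can be guaranteed without that condition, and what a global solution costs. For identifiable planar configurations, the sharp worst-case error is $\xi^{1/3}$. In dimension $K$ it is $\xi^{1/m}$ with $m=2^{\Theta(K^2)}$, and the minimax rate is $(NJ)^{-1/(2m)}$ on a curve of $N\times J$ models, each of which satisfies all their assumptions. The largest number of isolated configurations sharing one signal is also $2^{\Theta(K^2)}$. Exact alignment is $\exists\mathbb R$-complete and, under the exponential time hypothesis, has time complexity $2^{\Theta(K^2)}$. The high-dimensional lower bounds follow from one universality theorem, which encodes order $K^2$ quadratic equations in a configuration of dimension $K$.

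**Keywords:** relational data, multidimensional unfolding, identifiability, minimax lower bound, universality

## 1 Introduction

Votes, ratings and test responses relate objects of one kind to objects of another. Such data are often summarized by drawing both kinds as points in $\mathbb R^K$, with strongly related pairs close together. Chen, Chen and Zhang (2026), henceforth CCZ, estimate this map in two stages. They first estimate a signal matrix, whose entries are an unknown drift minus squared distances, to entrywise accuracy $\xi$. They then convert the signal into coordinates.

With a single set of objects, the conversion is an eigendecomposition. Its answer is unique, and its error is $O(\xi)$ for every full-dimensional configuration. With two sets, CCZ solve a nonconvex alignment problem whose dimension depends only on $K$. Their Theorem 4 again gives an error linear in $\xi$, but leaves three questions.

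1. **Stability.** The theorem assumes a nondegenerate Jacobian. What does identifiability alone guarantee?
2. **Ambiguity.** It also assumes global separation. How many locally identified configurations can share a signal?
3. **Computation.** It concerns a global minimizer. Can some analogue of the eigendecomposition find one efficiently?

We answer all three with upper and lower bounds.

| Worst case | One set | Two sets |
|---|---|---|
| Error when identifiable, $K=2$ | $\xi$ | $\xi^{1/3}$ |
| Error when identifiable, general $K$ | $\xi$ | $\xi^{2^{-\Theta(K^2)}}$ |
| Number of isolated solutions | $1$ | $2^{\Theta(K^2)}$ |
| Time to decide whether an exact fit exists | polynomial | $2^{\Theta(K^2)}$ |

The lower bound on time assumes the exponential time hypothesis (ETH). The other bounds are unconditional.

The main tool is a universality theorem for the alignment problem. The difficulty is the exponent $K^2$: giving each multiplication its own latent coordinates would yield only $2^{\Omega(K)}$. We instead pack order $K^2$ multiplications into one matrix product and express that product as orthogonality between rows of a matrix. Cross-set distances then enforce the orthogonality. The unknown drift in the CCZ model supplies one strict inequality, which removes all extraneous solutions.

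### 1.1 Related Literature

Schönemann (1970) gave an algebraic solution of metric unfolding. It reduces to linear equations when one point set lies on no quadric. Bolker and Roth (1980) and Whiteley (1984) described the stresses and infinitesimal motions of complete bipartite frameworks through quadrics. Connelly, Gortler and Theran (2021) determined when such frameworks are generically globally rigid. The statistical theory of Chen, Ying and Zhang (2021) assumes anchor points whose configuration stays unique under every small perturbation. Our concern is the worst case, which these results do not quantify.

Our notion of order is the analogue, with an unknown drift, of the rigidity order of Gortler, Holmes-Cerfon and Theran (2025). Stachel (1999) studied higher-order flexibility of planar bipartite frameworks with known lengths.

Hardness and universality are known for linkages whose graph can be designed freely (Saxe, 1979; Kapovich and Millson, 2002; Schaefer, 2013). In unfolding the graph is complete bipartite, and the problem is polynomial for each fixed $K$, so those constructions do not apply. We know of no earlier universality theorem, or lower bound of order $2^{\Omega(K^2)}$, for this problem.

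Two ingredients are borrowed. The weights in Section 3.1 are those of Strassen's (1987) degeneration of matrix multiplication to independent scalar products. Repeated squaring is the classical source of large Łojasiewicz exponents; see Kollár (1999). Our upper bounds for general $K$ apply standard results of real algebraic geometry.

### 1.2 Notation

Let $[n]=\{1,\dots,n\}$, let $e_k$ be a coordinate vector, and let $\mathbf 1$ be the vector of ones. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. In local estimates, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the finite configuration or system under study. Constants in statements about growth in $K$ are absolute.

Section 2 sets up the model, and Section 3 gives the construction. Section 4 states the results, Section 5 presents a planar example, and Section 6 discusses what remains open. All proofs are in the appendices.

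## 2 The Model and Its Alignment Problem

### 2.1 Bipartite Model

A configuration $\Theta$ consists of row points $\theta_1,\dots,\theta_N$ and column points $a_1,\dots,a_J$ in $\mathbb R^K$. The observations are independent, with
$$\mathbb E y_{ij}=f(m_{ij}),\qquad m_{ij}=\tau-\|\theta_i-a_j\|^2,$$
where the link $f$ is known and the drift $\tau$ is not. Write $M(\tau,\Theta)=(m_{ij})$.

The loss $d_c(\Theta,\Theta')$ is the largest distance between corresponding points, minimized over rigid motions, including reflections. We identify congruent configurations and give pairs $(\tau,\Theta)$ the metric $|\tau-\tau'|+d_c(\Theta,\Theta')$.

A *realization* of a matrix $M$ is a pair with $M(\tau,\Theta)=M$. It is *identifiable* if it is the only one. It is *nondegenerate* if neither point set lies on a hyperplane or a sphere. The signal is a nonsingular bilinear pairing of $(1,\theta_i,\|\theta_i\|^2)$ with $(1,a_j,\|a_j\|^2)$. Nondegeneracy therefore means $\operatorname{rank}M=K+2$, which CCZ also assume.

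A zero $z_0$ of a map $\Phi$ has *exponent* $m\ge1$ if $d(z,z_0)^m\lesssim\|\Phi(z)\|$ near $z_0$. Its *order* is the infimum of its exponents. For a realization, these terms refer to the residual $M(\tau,\Theta)-M$.

### 2.2 Alignment Coordinates

Call $M$ *$K$-dimensional* if double centering leaves a matrix of rank $K$. A rank factorization then gives
$$M_{ij}=2u_i^\top w_j-r_i-s_j,\tag{1}$$
where the $u_i$ and the $w_j$ each affinely span $\mathbb R^K$. For $G\succ0$ and $b\in\mathbb R^K$, define $\Theta(G,b)$ by
$$\theta_i=G^{1/2}(u_i+b),\qquad a_j=G^{-1/2}w_j.$$
Expanding the squared distances shows that the residual has entries $\tau-b^\top Gb-R_i-S_j$, where
$$R_i=u_i^\top Gu_i+2b^\top Gu_i-r_i,\qquad S_j=w_j^\top G^{-1}w_j-2b^\top w_j-s_j.\tag{2}$$
This is the alignment problem of CCZ with rotations factored out.

**Lemma 1.** *The map $(\tau,G,b)\mapsto(\tau,\Theta(G,b))$ is a homeomorphism from the zeros of this residual onto the realizations of $M$. It preserves exponents.*

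Our examples are finite configurations. To *replicate* one, assign a positive multiplicity to each point and multiply all multiplicities by an integer tending to infinity. By Lemma 1, this changes neither identifiability nor order.

**Lemma 2.** *Let $\Theta$ be nondegenerate and identifiable. For suitable multiplicities, the replicates of $\Theta$, and of every identifiable configuration near it, satisfy Assumptions 1.1, 1.4, 1.5, 2.1 and 2.3 of CCZ after a rigid motion. Those of order one also satisfy the Jacobian condition, Assumption 2.2, with $q_{NJ}=\sqrt{NJ}$.*

Their remaining Assumptions 1.2 and 1.3 concern only the noise and the link.

## 3 Proposed Construction

Fix $n\ge1$, and put $\nu=11n$ and $\delta=\nu^{-5}$.

### 3.1 Packing the Multiplications

For $n\times n$ arrays $\alpha,\beta$ and a number $\lambda\in(0,1]$, define
$$(\alpha\star\beta)_{kl}=\sum_{d\in\mathbb Z}\lambda^{d^2}\alpha_{k,l+d}\,\beta_{k-d,l},\tag{3}$$
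with entries outside the arrays taken to be zero. The term $d=0$ is $\alpha_{kl}\beta_{kl}$, and there are fewer than $n$ other terms.

Define $n\times(2n-1)$ matrices, with columns indexed by $|j|<n$, by
$$A_{kj}=\lambda^{j^2+2jk+n^2}\alpha_{k,k+j},\qquad B_{lj}=\lambda^{2n^2-2jl}\beta_{l-j,l}.$$
All the exponents are nonnegative. Substituting $d=j+k-l$ gives
$$(AB^\top)_{kl}=\omega_{kl}(\alpha\star\beta)_{kl},\qquad \omega_{kl}=\lambda^{3n^2-(k-l)^2}.\tag{4}$$

An *admissible system of size $n$* is a map
$$P(x)=\big((\alpha(x)\star\beta(x))_{kl}-\gamma_{kl}(x)\big)_{(k,l)\in\mathcal I},\qquad x\in\mathbb R^p,$$
where $p\le n^2$ and $\mathcal I\subseteq[n]^2$, subject to two conditions.

- Each entry of $\alpha,\beta,\gamma$ is an affine function of at most three variables. All its coefficients, including the constant, lie in $[-1,1]$.
- $P$ has no zero with $2<\|x\|_\infty\le1/\delta$.

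Let $\mathcal Z(P)$ be the set of zeros with $\|x\|_\infty\le2$.

### 3.2 Completing to an Orthogonal Matrix

Let $D(x)$ be an $n\times n$ array that lists $x$ and is padded with zeros. For $C\in\mathbb R^{n\times n}$, form the $5n\times(6n-1)$ matrix
$$X(x,C)=\delta\operatorname{diag}\big(X_0,D(x),D(x),D(x)\big),\qquad X_0=\begin{pmatrix}A(x)&I_n\\ B(x)&-C^\top\end{pmatrix}.$$
We impose three groups of conditions on an orthogonal $\nu\times\nu$ matrix $Q$.

**(Q1)** In blocks of sizes $1$, $5n$ and $6n-1$,
$$Q=\begin{pmatrix}\sigma&0&0\\0&L&X\\0&Y&L'\end{pmatrix},$$
where $L$ and $L'$ are lower triangular and $L_{kl}=0$ for $l\le n<k\le2n$.

**(Q2)** $X=\sigma X(x,C)$ for some $x$ and $C$.

**(Q3)** $C_{kl}=\omega_{kl}\gamma_{kl}(x)$ for $(k,l)\in\mathcal I$.

These are homogeneous linear equations in the entries of $Q$, with $\sigma$ carrying the constant terms. Read the three variables of each affine function from different copies of $D$. Then every equation either sets one entry to zero, or has the form $\sum_t c_tQ_{k_tl_t}=0$ with $|c_t|\le1$ and at most one entry from each of the blocks $\sigma,X_0,D,D,D$.

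In the second case, the entries $Q_{k_tl_{t'}}$ with $t\ne t'$ are among those set to zero. We may therefore replace the equation by $(\sum_tc_te_{k_t})^\top Q(\sum_te_{l_t})=0$. After this invertible linear change, (Q1)–(Q3) become
$$v^\top Qv'=0\quad\text{for }(v,v')\in\mathcal V,\qquad |\mathcal V|=O(n^2).\tag{5}$$

### 3.3 Building the Signal Matrix

Let $K=h+2\nu$ with $h\ge1$, and split vectors in $\mathbb R^K$ into blocks of sizes $h,\nu,\nu$. Define $M_P$ by (1), with the following rows and columns.

| Row vector $u$ | $r_u$ |
|---|---|
| $0$ | $0$ |
| $\pm e_k$ and $\pm(e_k+e_l)$, with $k\ne l$ both in block 2 or both in block 3 | $u^\top u$ |
| $\pm(0;v;v')$ for $(v,v')\in\mathcal V$ | $u^\top u$ |
| $\pm(e_k;\mathbf 1;-\mathbf 1/2)$ for $k\in[h]$ | $1+\nu/4$ |

The column vectors $w$ are $\pm e_k$ for $k\in[K]$ and $\pm(3e_k+4e_l)/5$ for $k<l$, omitting the pairs with $k$ in block 2 and $l$ in block 3. The number $s_w$ is the squared norm of the first block of $w$.

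## 4 Theoretical Guarantees

### 4.1 Universality

**Theorem 1.** *Let $P$ be admissible of size $n$, and let $K\ge22n+1$. Then $M_P$ is $K$-dimensional and has $O(K^2)$ rows and columns. For rational data it is rational and computable in polynomial time. Moreover:*

1. *There is an exponent-preserving homeomorphism from $\mathcal Z(P)$ onto the realizations of $M_P$ in $\mathbb R^K$.*
2. *Every realization is nondegenerate and has diameter $O(\sqrt K)$.*
3. *For the realization corresponding to $x$, there is $\rho\in(1-1/\nu,1)$ such that each of $\rho,\rho\delta x_1,\dots,\rho\delta x_p$ equals $1-\|\theta_i-\theta_{i'}\|^2/2$ for a prescribed pair of rows. These pairs are at distance at most $2$.*

**Corollary 1.** *Every compact real algebraic set is homeomorphic to the set of realizations of a $K$-dimensional matrix, for some $K$.*

### 4.2 Stability of Configuration Recovery

Put $\bar m_1=1$, $\bar m_2=3$, and $\bar m_K=3^{(K+1)^2}$ for $K\ge3$. The next theorem needs no Jacobian condition.

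**Theorem 2.** *Every isolated nondegenerate realization has exponent $\bar m_K$.*

*Further, fix an identifiable nondegenerate configuration $\Theta^\circ$ and a constant $C_0$. Consider the pairs $(\tau,\Theta)$ whose drift and points are bounded in norm by $C_0$. Let $(\tau^*,\Theta^*)$ be such a pair containing $\Theta^\circ$, and let $\|\widehat M-M(\tau^*,\Theta^*)\|_{\max}\le\xi$. For small $\xi$, every minimizer of $\|M(\tau,\Theta)-\widehat M\|_{\max}$ over these pairs satisfies*
$$d_c(\widehat\Theta,\Theta^*)\lesssim\xi^{1/\bar m_K},$$
*uniformly in $N$, $J$ and $(\tau^*,\Theta^*)$.*

**Theorem 3.** *Let $K=2$ and $m=3$, or let $n\ge2$, $K\ge22n+1$ and $m=2^{(n-1)^2}+1$. There is an analytic curve $(\tau_t,\Theta_t)$, $|t|\le t_0$, of identifiable nondegenerate configurations in $\mathbb R^K$, of order $m$ at $t=0$ and order one elsewhere. Their signals $M_t$ satisfy*
$$d_c(\Theta_t,\Theta_{t'})\asymp|t-t'|,\qquad \|M_t-M_0\|_{\max}\lesssim|t|^m,\qquad \|M_t-M_{t'}\|_{\max}\gtrsim|t-t'|^m.\tag{6}$$

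**Remark 1.** The largest order of an identifiable nondegenerate configuration is thus $1$ on the line, $3$ in the plane, and $2^{\Theta(K^2)}$ in general. A method that is exact on noiseless input, such as Algorithm 2 of CCZ, returns $\Theta_t$ when given $M_t$. If the truth is $\Theta_0$, its error is of order $\xi^{1/m}$.

The loss of accuracy applies to every estimator.

**Corollary 2.** *Replicate the curve of Theorem 3. Observe Gaussian responses with unit variance and identity link, Bernoulli responses with logistic link, or Poisson responses with exponential link. Then*
$$\inf_{\widehat\Theta}\ \sup_{0<|t|\le t_0}\mathbb E_t\,d_c(\widehat\Theta,\Theta_t)\asymp(NJ)^{-1/(2m)}.$$

**Remark 2.** By Lemma 2, for suitable multiplicities and small $t_0$, each model in this supremum satisfies all the assumptions of CCZ with $q_{NJ}=\sqrt{NJ}$. Their rate holds at each fixed $t$, with a constant that diverges as $t\to0$.

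### 4.3 Ambiguity and Computation

**Theorem 4.** *A $K$-dimensional matrix has at most $3^{(K+1)^2}$ isolated realizations in $\mathbb R^K$. For $K\ge23$, some rational $K$-dimensional matrix has exactly $2^{\lfloor(K-1)/22\rfloor^2}$ realizations, all nondegenerate and of order one.*

ETH asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. Randomized ETH asserts the same for randomized algorithms. Below, "poly" denotes a polynomial in the input length.

**Theorem 5.** *Consider deciding whether a rational $K$-dimensional matrix has a realization in $\mathbb R^K$.*

1. *The problem is $\exists\mathbb R$-complete. That is, it is polynomial-time equivalent to deciding whether a system of polynomial equations has a real solution.*
2. *It can be solved in time $2^{O(K^2)}\mathrm{poly}$. Under ETH, it cannot be solved in time $2^{o(K^2)}\mathrm{poly}$.*
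3. *Suppose the input is promised to be the exact signal of an identifiable nondegenerate configuration $\Theta$ of order one. Under randomized ETH, no algorithm finds $\widehat\Theta$ with $d_c(\widehat\Theta,\Theta)\le K^{-6}$ in time $2^{o(K^2)}\mathrm{poly}$.*

**Remark 3.** Part 3 shows that the identifiability conditions of CCZ do not make alignment tractable as $K$ grows. Appendix D also proves two variants. Parts 1 and 2 hold for classical unfolding, where the drift is known. If the entries are limited to $O(\log K)$ bits, the lower bounds still exclude time $2^{K^{2-\varepsilon}}\mathrm{poly}$ for every $\varepsilon>0$.

## 5 A Planar Example

Eight points suffice for the cube root in Theorem 3. Take
$$u_i\in\{(3,0),(-1,0),(0,1),(0,-1)\},\qquad w_j\in\{(2,0),(-1,0),(0,1),(0,-1)\}.$$
Let $\Theta_t=\Theta(G_t,b_t)$, where
$$G_t=\begin{pmatrix}1-t^2&t\\t&1-3t^2\end{pmatrix},\qquad b_t=G_t^{-1}\begin{pmatrix}t^2\\0\end{pmatrix}.$$
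Choose $\tau_t$ so that $\tau_0=0$ and $m_{11}$ stays constant.

At $t=0.1$, the distance between the first and third row points has fallen from $3.162$ to $3.046$. No signal entry has changed by more than $0.0025$. Appendix C.2 verifies the required properties.

## 6 Discussion

The alignment problem has order $K^2$ parameters, and in the worst case it is as unstable, ambiguous and hard as a general quadratic system in order $K^2$ variables. Better guarantees therefore require assumptions on the geometry. One sufficient assumption is that the rows lie on no quadric, since (2) then determines $(G,Gb)$ linearly.

Our bounds match only up to the constant in the exponent, which is about $1/484$ in the constructions and $\log_23$ in the upper bounds of Theorems 2 and 4. We have not determined the largest order for $K=3$. We also do not know whether random configurations with $N+J$ near $K^2/2$ are hard to recover.

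## Appendix A Proofs for the Alignment Coordinates

### A.1 Transferring Exponents

**Lemma 3.** *Let $z_0$ and $z_0'$ be zeros of continuous maps $\Phi$ and $\Psi$. Suppose that near these points there are Lipschitz maps $\iota$ and $\pi$ with $\iota z_0=z_0'$, $\pi\iota=\mathrm{id}$, and*
$$\|\Psi(\iota z)\|\lesssim\|\Phi(z)\|,\qquad \|\Phi(\pi z')\|+d(z',\iota\pi z')\lesssim\|\Psi(z')\|.$$
*Then $z_0$ and $z_0'$ have the same exponents.*

*Proof.* If $z_0'$ has exponent $m$, then $d(z,z_0)\lesssim d(\iota z,z_0')\lesssim\|\Phi(z)\|^{1/m}$. If $z_0$ has exponent $m$, then
$$d(z',z_0')\lesssim d(z',\iota\pi z')+d(\pi z',z_0)\lesssim\|\Psi(z')\|^{1/m}.\qquad\square$$

In particular, suppose some equations of a smooth system have independent gradients. Restricting the system to their zero manifold preserves exponents.

### A.2 Proof of Lemma 1

Relabel so that $u_1,\dots,u_{K+1}$ are affinely independent. Given $(\tau,\Theta)$ with residual of size $\eta$, define $F$ by $F(u_i-u_1)=\theta_i-\theta_1$ for $i\le K+1$. The differences $m_{ij}-m_{i1}-m_{1j}+m_{11}$ give
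$$(\theta_i-\theta_1)^\top(a_j-a_1)=(u_i-u_1)^\top(w_j-w_1)+O(\eta).$$
Hence $F^\top(a_j-a_1)=w_j-w_1+O(\eta)$. At a realization $F$ is therefore invertible, and it remains so nearby. The display then gives $\theta_i-\theta_1=F(u_i-u_1)+O(\eta)$ for all $i$.

Set
$$G=F^\top F,\qquad b=F^{-1}(\theta_1-a_1)+G^{-1}w_1-u_1.$$
These are smooth functions of $\Theta$, invariant under rigid motions, and they return $(G,b)$ at $\Theta(G,b)$. The rigid motion $z\mapsto G^{1/2}F^{-1}(z-a_1)+G^{-1/2}w_1$ takes $\Theta$ to within $O(\eta)$ of $\Theta(G,b)$.

Taking $\eta=0$ gives the homeomorphism. The residual is locally Lipschitz, so Lemma 3 gives the claim about exponents. $\square$

### A.3 Proof of Lemma 2

Replication leaves the empirical distribution of each point set unchanged. Since the signal has rank $K+2$, the boundedness, incoherence and singular value conditions 1.1, 1.4 and 1.5 follow.

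Let $\Sigma_1,\Sigma_2$ be the covariance matrices of the two point sets. After centering, rotating and fixing signs, Assumption 2.1 asks that $\Sigma_1$ and $\Sigma_2^{1/2}\Sigma_1\Sigma_2^{1/2}$ have simple spectra. Give $K+1$ affinely independent rows weights proportional to $1,\varepsilon,\dots,\varepsilon^K$, and give the other rows weight $\varepsilon^{K+1}$. Both matrices then have $k$th eigenvalue of order $\varepsilon^k$. A small rational $\varepsilon$ therefore works, also for nearby configurations.

The normalized alignment loss of CCZ is unchanged along the sequence, and it tends to infinity as their matrix parameter becomes singular. By identifiability and the simple spectrum of $\Sigma_1$, it vanishes only on the sign class of the true parameter. Compactness gives Assumption 2.3.

A null vector of their Jacobian is the velocity of a path along which the signal moves by $O(t^2)$. If the order is one, then $\tau$ and all interpoint distances have derivative zero along this path. Their parametrization keeps the rows centered, so the velocity is an infinitesimal rotation. The Jacobian thus has rank $(K+1)(K+2)/2$. Its singular values are proportional to $\sqrt{NJ}$ under replication, which gives Assumption 2.2. $\square$

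## Appendix B Proofs for Universality

### B.1 From Equations to Orthogonal Matrices

Let $\mathcal O$ be the set of orthogonal $\nu\times\nu$ matrices with $\mathbf 1^\top Q\mathbf 1>\nu-1$.

**Lemma 4.** *There is an exponent-preserving homeomorphism $x\mapsto Q(x)$ from $\mathcal Z(P)$ onto the solutions of (5) in $\mathcal O$.*

*Proof.* **Signs.** Put $\kappa=5\nu^{-3}$. Suppose the strictly upper triangular part of an orthogonal matrix $Q$ has Frobenius norm at most $\kappa$.

Split $Q$ after row and column $k$. Its two off-diagonal blocks have equal squared Frobenius norms, namely $k$ minus that of the leading block. So every off-diagonal entry of $Q$ is at most $\kappa$ in absolute value, and $1-|Q_{kk}|\le\nu\kappa^2$. Therefore
$$\Big|\mathbf 1^\top Q\mathbf 1-\sum_k\operatorname{sign}Q_{kk}\Big|\le\nu^2(\kappa+\kappa^2)<\tfrac12.\tag{7}$$
Such a matrix lies in $\mathcal O$ exactly when all its diagonal entries are positive.

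**Existence.** For $\|x\|_\infty<3$, put $X=X(x,A(x)B(x)^\top)$. The entries of $A$ and $B$ are at most $10$ in absolute value, so those of $X$ are at most $100n\delta$. Thus $\|X\|_F\le100\sqrt{30}\,n^2\delta\le\kappa$.

By Cholesky factorization, there are unique lower triangular $L,L'$ with positive diagonals, and a unique $Y$, such that
$$LL^\top=I-XX^\top,\qquad L'^\top L'=I-X^\top X,\qquad Y=-L'X^\top L^{-\top}.\tag{8}$$
With $\sigma=1$, these define a matrix $Q(x)$ that is analytic in $x$. It is orthogonal, because $LY^\top+XL'^\top=0$ and
$$YY^\top+L'L'^\top=L'(I-X^\top X)^{-1}L'^\top=I.$$
It lies in $\mathcal O$ by (7).

The first $n$ rows of $X$ are orthogonal to the next $n$, so the corresponding block of $L$ vanishes. Hence (Q1) and (Q2) hold. By (4), the residuals of (Q3) are nonzero constant multiples of the components of $P(x)$.

**Uniqueness.** Let $Q$ be an orthogonal solution of (5). Then $\sigma=\pm1$, and $\|x\|_\infty\le1/\delta$ because the entries of $Q$ are bounded by one.

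The first $n$ rows of $L$ and the next $n$ rows have disjoint supports. Orthogonality of the corresponding rows of $Q$ therefore gives $C=AB^\top$. Now (Q3) gives $P(x)=0$, and admissibility gives $x\in\mathcal Z(P)$.

The strictly upper triangular part of $Q$ is $X$, so (7) applies. If $Q\in\mathcal O$, its diagonal is positive. Orthogonality then forces (8), and $Q=Q(x)$.

**Exponents.** Let $Q$ be orthogonal and near a solution, with residual $\eta$ in (5). Read $x$ from the first copy of $D$, and $C$ from $X_0$. Then $\sigma=1+O(\eta)$ and $X=X(x,C)+O(\eta)$. The same two groups of rows give $C=AB^\top+O(\eta)$, so $P(x)=O(\eta)$.

The equations (8) hold up to $O(\eta)$ for the lower triangular parts of the diagonal blocks. Cholesky factorization is smooth, so $Q=Q(x)+O(\eta)$. Lemma 3 applies. $\square$

### B.2 Proof of Theorem 1

The row vectors and the column vectors each affinely span $\mathbb R^K$, so $M_P$ is $K$-dimensional. Its size and computability are clear from the construction. By Lemma 1, it suffices to study the residual in $(\tau,G,b)$.

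**Solving the equations.** Suppose the residual vanishes. Since $R_0=0$, every $R_u$ is zero. The identities $R_u-R_{-u}=4b^\top Gu$ then give $b=0$. What remains is
$$u^\top Gu=r_u,\qquad w^\top G^{-1}w=\tau+s_w.$$

Every $w$ is a unit vector. The column equations therefore say that $G^{-1}$ agrees with $\operatorname{diag}((\tau+1)I,\tau I,\tau I)$ outside blocks $(2,3)$ and $(3,2)$. Together with the second line of the table in Section 3.3, this gives
$$G=\begin{pmatrix}gI&0&0\\0&I&Z\\0&Z^\top&I\end{pmatrix},\qquad g=\frac1{\tau+1},\qquad (I-ZZ^\top)^{-1}=\tau I.\tag{9}$$
The last two lines of that table become
$$v^\top Zv'=0\quad\text{for }(v,v')\in\mathcal V,\qquad \mathbf 1^\top Z\mathbf 1=\nu-1+g.$$

In particular $Z\ne0$. So $Z=\rho Q$ with $Q$ orthogonal, $0<\rho<1$ and $\tau=(1-\rho^2)^{-1}$. The matrix $Q$ solves (5), and
$$\rho\,\mathbf 1^\top Q\mathbf 1-\frac{1-\rho^2}{2-\rho^2}=\nu-1.\tag{10}$$
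This forces $Q\in\mathcal O$.

Conversely, let $Q\in\mathcal O$. The left side of (10) has positive derivative in $\rho$, and it increases from $-1/2$ to $\mathbf 1^\top Q\mathbf 1$ on $[0,1]$. There is thus a unique root $\rho(Q)\in(0,1)$, analytic in $Q$. Define $\iota(Q)=(\tau,G,0)$ by (9), with $Z=\rho(Q)Q$. Then $G\succ0$. The residual of $\iota(Q)$ is $-2\rho\,v^\top Qv'$ in the rows $\pm(0;v;v')$ and zero elsewhere. Hence $\iota$ is a homeomorphism between the two solution sets.

**Exponents.** Let $(\tau,G,b)$ be near a solution, with residual $\eta$. The derivation of (9) used only linear elimination and inversion of nonsingular matrices. So $b=O(\eta)$, and (9) holds up to $O(\eta)$, with $Z$ the $(2,3)$ block of $G$.

Let $Q$ be the orthogonal polar factor of $Z$, and put $\rho=(1-1/\tau)^{1/2}$. Then $Z=\rho Q+O(\eta)$, and (5) and (10) hold up to $O(\eta)$. The positive derivative in (10) gives $\rho=\rho(Q)+O(\eta)$. Thus $(\tau,G,b)=\iota(Q)+O(\eta)$. Lemmas 3 and 4 now prove part 1.

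**Geometry.** The row points include three distinct collinear points, so they lie on no sphere. The column points span $\mathbb R^K$ and are symmetric about the origin, so a sphere through them would be centered there. But their squared norms include both $\tau$ and $\tau+1$. Hence the realization is nondegenerate.

By (7), $\nu-\tfrac12<\mathbf 1^\top Q\mathbf 1\le\nu$. Since $0<g\le2(1-\rho)$, equation (10) gives
$$(2\nu+3)^{-1}\le1-\rho<1/\nu.$$
So $\tau=O(K)$, and all the squared norms $r_u$ and $\tau+s_w$ are $O(K)$. This proves part 2.

The row points indexed by $(0;e_k;0)$ and $(0;0;e_l)$ are unit vectors with inner product $\rho Q_{kl}$. The numbers $1$ and $\delta x_i$ are entries of $Q(x)$, which proves part 3. $\square$

### B.3 Proof of Corollary 1

Scale the set into the cube $[-1,1]^k$, and divide each defining polynomial by the sum of its absolute coefficients. Introduce variables that build the monomials one multiplication at a time, and variables for the partial sums.

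Each resulting equation is either $x_ix_j=x_l$ or affine in at most three variables, with coefficients in $[-1,1]$. All real zeros have $\|x\|_\infty\le1$, and they project homeomorphically onto the given set.

Place the equations on distinct diagonal cells and set all other entries of $\alpha$ and $\beta$ to zero. Then $(\alpha\star\beta)_{kk}=\alpha_{kk}\beta_{kk}$, so the system is admissible. Apply Theorem 1. $\square$

## Appendix C Proofs for Stability

### C.1 Proof of Theorem 2

**General dimension.** In (2), replace $G^{-1}$ by a symmetric unknown $H$ and add the equations $GH=I$. Use $\tau-b^\top Gb$ as a variable in place of $\tau$. This gives a system of degree two in $(K+1)^2$ variables.

Gwoździewicz (1999) proved that a real polynomial $F$ of degree $d$ in $D$ variables, with an isolated zero at the origin, satisfies $|F(z)|\gtrsim\|z\|^{(d-1)^D+1}$ near it. Apply this to the sum of squares of the system and set $H=G^{-1}$. By Lemma 1, every isolated realization has exponent $3^{(K+1)^2}$.

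**Reduction for $K\le2$.** Take the given points as the $u_i$ and $w_j$, so that the realization is $(G,b)=(I,0)$. Put $E=G-I$ and $c=Gb$.

For $k=1,2$, consider the pairs $(E,c)$, with $E$ symmetric, for which $z^\top Ez+2c^\top z$ is constant on the $k$th point set. Since that set affinely spans, these pairs form the graph of a linear map $c_k$ on a space $\mathcal W_k$ of symmetric matrices. Since it lies on no sphere, $I\notin\mathcal W_k$.

By (2), the $R_i$ are equal exactly when $(E,c)$ is in the first graph. The $S_j$ are equal exactly when $(I-G^{-1},b)$ is in the second. By Lemma 3, we may eliminate $\tau$ and restrict to $E\in\mathcal W_1$ and $c=c_1(E)$. If $K=1$, then $\mathcal W_1=0$, and the exponent is one.

For $K=2$, the adjugate formula gives
$$\det G\cdot(I-G^{-1},\,b)=\big(E+(\det E)I,\ c+\operatorname{adj}(E)c\big).\tag{11}$$
So the remaining system has degree two on $\mathcal W_1$. Its zero is isolated, and hence it vanishes to order at most two on every line through the origin. This settles the case $\dim\mathcal W_1\le1$, and by symmetry the case $\dim\mathcal W_2\le1$.

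Otherwise both spaces are planes. Let $\chi$ be the linear functional with kernel $\mathcal W_2$ and $\chi(I)=1$. Extend $c_2$ by setting $c_2(I)=0$. The system is
$$\psi_0=\chi(E)+\det E,\qquad \psi=(c_1-c_2)(E)+\operatorname{adj}(E)c_1(E).$$

**Case 1: $\mathcal W_1\ne\mathcal W_2$.** Write $E=tE_0+rE_1$, where $\chi(E_0)=0$ and $\chi(E_1)=-1$. Restrict to the smooth curve $r=\det E$. If $\det E_0=0$, this curve is locally the line $r=0$, and the order is at most two.

If $\det E_0\neq0$, then $|r|\asymp t^2$ on the curve. Moving the origin to $z$ replaces $c_k(E)$ by $c_k(E)+Ez$, so we may assume $c_1(E_0)=0$. With $d_i=(c_1-c_2)(E_i)$,
$$\psi=td_0+rd_1+r\operatorname{adj}(E)c_1(E_1).$$
The order is one if $d_0\ne0$, and two if $d_0=0\ne d_1$. If both vanish, isolation forces $c_1(E_1)\ne0$. Since $\operatorname{adj}(E_0)$ is invertible, $\|\psi\|\asymp|t|^3$.

**Case 2: $\mathcal W_1=\mathcal W_2$.** Now $\psi_0=\det E$ is a quadratic form on $\mathcal W_1$. If it is definite, the exponent is two.

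If it is indefinite, choose coordinates with $\psi_0=rt$, and suppose by symmetry that $|r|\le|t|$. On the line $r=0$ we have $\|\psi\|\gtrsim t^2$. This bound persists when $|r|\le\kappa t^2$, for a small constant $\kappa$. For larger $|r|$, we have $|\psi_0|\ge\kappa|t|^3$. So the exponent is three.

If it is degenerate, its radical contains a matrix $E_0$ of rank one. After rotating and rescaling, $E_0=e_2e_2^\top$. Since $\det(E+tE_0)=\det E+tE_{11}$, we obtain
$$\mathcal W_1=\left\{\begin{pmatrix}0&r\\r&t\end{pmatrix}\right\},\qquad\psi_0=-r^2.$$
On the row points, both $z_2^2+2c_1(E_0)^\top z$ and $z_1z_2$ plus a linear function are then constant.

Suppose the first coordinate of $c_1(E_0)$ were nonzero. The first relation would make $z_1$ a quadratic in $z_2$, and the second would become a cubic equation in $z_2$. There would be at most three distinct row points, contradicting nondegeneracy.

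Hence $\operatorname{adj}(E_0)c_1(E_0)=0$. So $\psi=t(c_1-c_2)(E_0)+O(|r|)$, and isolation makes the coefficient of $t$ nonzero. The exponent is two.

**The estimator.** Every minimizer has signal within $2\xi$ of the true signal. By compactness and identifiability, its restriction to the points of $\Theta^\circ$ approaches $\Theta^\circ$ as $\xi\to0$, and its drift approaches $\tau^*$. The local bound then places these points within $O(\xi^{1/\bar m_K})$ of the truth after a rigid motion.

For any other row $i$, use
$$m_{ij}-m_{ij'}=2\theta_i^\top(a_j-a_{j'})-\|a_j\|^2+\|a_{j'}\|^2$$
on $K+1$ affinely independent columns of $\Theta^\circ$. This is a uniformly invertible linear system for $\theta_i$, whose data have error $O(\xi^{1/\bar m_K})$. The other columns are treated in the same way. $\square$

### C.2 Proof of Theorem 3 for $K=2$

Use the points of Section 5. In each set, three points lie on the unit circle and the fourth does not, so $\Theta_t$ is nondegenerate for small $t$.

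The function $u^\top Eu+2c^\top u$ is constant on the rows exactly when
$$E=\begin{pmatrix}r&t\\t&3r\end{pmatrix},\qquad c=(-r,0)^\top$$
for some $r,t$. By (11), the values of $-S_j\det G$ on the four columns are then
$$-4t^2,\qquad 3r+9r^2-t^2,\qquad 3r+3r^2-t^2\pm2rt.$$
The differences of the $S_j$ are therefore an invertible linear transform of
$$\psi(r,t)=(r+t^2,\ r^2,\ rt)/\det G.$$
The configuration $\Theta_t$ corresponds to $r=-t^2$, where $\psi=(0,t^4,-t^3)/\det G_t$.

By Lemma 1, another realization of $M_t$ has parameters $(r',t')$ with the same value of $\psi$. The first component gives $r'=-t'^2$. If $t=0$, the third gives $t'=0$. If $t\ne0$, the ratio of the last two gives $t'=t$. So every $\Theta_t$ is identifiable.

Restricting to the smooth curve $r+t^2=0$ shows that the order is three at $t=0$ and one for small $t\ne0$. The formula for $\psi$ gives both signal bounds in (6). Finally, $t=G_{12}$ is a linear function of the squared distances between rows, which gives the first relation in (6). $\square$

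### C.3 Proof of Theorem 3 for Large $K$

Put $\ell=(n-1)^2$, $\kappa=\delta/(4n)$ and $\lambda=1$. List $x_1,\dots,x_\ell$ row by row in the leading $(n-1)\times(n-1)$ block of $\beta$, and let $\alpha=\kappa\beta$ on this block. Set $\alpha_{nn}=x_1$ and $\beta_{nn}=x_{\ell+1}$, and let all other entries be zero.

For a suitable $\gamma$, we obtain the system $P^\zeta$:
$$x_{i+1}=\kappa\big(x_i^2+T_i(x)\big)\quad(i\le\ell),\qquad x_1x_{\ell+1}=\zeta.\tag{12}$$
Here $T_i$ is the sum of the terms with $d\ne0$ in (3). Each such term contains a variable of index greater than $i$. Indeed, cell $(k,l+d)$ follows $(k,l)$ if $d>0$, and cell $(k-d,l)$ follows it if $d<0$.

Let $x$ solve the first $\ell$ equations with $\|x\|_\infty\le1/\delta$, and put $y_i=\max_{j\ge i}|x_j|$. Then
$$|x_{i+1}-\kappa x_i^2|\le y_{i+1}/4.$$
Taking maxima over indices gives $y_{i+1}\le\kappa y_i^2+y_{i+1}/4$, so $y_{i+1}\le\frac43\kappa y_i^2\le y_i/3$. Hence $y_i=|x_i|$ for all $i$, and
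$$\tfrac45\kappa x_i^2\le x_{i+1}\le\tfrac43\kappa x_i^2.$$
It follows that $|x_1x_{\ell+1}|\asymp\|x\|_\infty^m$, where $m=2^\ell+1$. For small $\zeta$, all zeros of $P^\zeta$ in the cube of radius $1/\delta$ are thus near the origin. In particular, $P^\zeta$ is admissible.

By the implicit function theorem, the first $\ell$ equations define an analytic curve $x(t)$ near the origin, with $x_1(t)=t$. The function $\phi(t)=t\,x_{\ell+1}(t)$ has leading term $ct^m$ with $c>0$. Since $m$ is odd, $\phi'(t)\asymp t^{m-1}$, and
$$|\phi(t)-\phi(t')|\gtrsim|t-t'|^m.$$
So $\mathcal Z(P^{\phi(t)})=\{x(t)\}$. This zero has order $m$ at $t=0$ and order one otherwise.

Let $(\tau_t,\Theta_t)$ be the corresponding realization in Theorem 1. It is analytic in $t$ by (8)–(10). By part 3 of that theorem, $t$ is a smooth function of the distances between rows. Hence $d_c(\Theta_t,\Theta_{t'})\asymp|t-t'|$.

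The constant $\zeta$ enters the construction only through one pair of row vectors $\pm u$, which depend on it affinely with nonzero slope. So the signal is polynomial in $\zeta$. It also determines $\zeta$ affinely, through $M_{u,w}-M_{u,-w}=4u^\top w$. Thus $\|M_t-M_{t'}\|_{\max}\asymp|\phi(t)-\phi(t')|$, which completes (6). $\square$

### C.4 Proof of Corollary 2

In each of the three models, the Kullback–Leibler divergence between bounded signals is $O(\|M-M'\|_F^2)$. Take $t=c(NJ)^{-1/(2m)}$ with $c$ small. By (6), the divergence between the models at $t$ and $-t$ is at most $1/2$, while their distance in $d_c$ is of order $t$. Le Cam's two-point inequality gives the lower bound.

For the upper bound, average the responses within each of the finitely many replicated cells. Each cell has order $NJ$ observations. Choose $\hat t\in[-t_0,t_0]$ so that $f(M_{\hat t})$ is closest to these averages in the maximum norm. Then $\mathbb E_t\|M_{\hat t}-M_t\|_{\max}\lesssim(NJ)^{-1/2}$. Apply (6) and Jensen's inequality. $\square$

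## Appendix D Proofs for Ambiguity and Computation

### D.1 Encoding Satisfiability

**Lemma 5.** *Consider a 3-CNF formula with at most $n^2$ variables and clauses in total. One can construct in polynomial time an admissible system $P$ of size $n$ such that $\mathcal Z(P)$ is in bijection with the satisfying assignments. Every point of $\mathcal Z(P)$ has order one, and its leading coordinates are within $10^{-3}$ of its assignment.*

*Proof.* Let $\ell_c(x)$ be the affine function counting the true literals of clause $c$. Introduce a variable $z_c$ for each clause, and consider the square system $P_0$:
$$x_i(x_i-1)=0,\qquad \tfrac13z_c\ell_c(x)-\tfrac13=0.$$
Its zeros correspond bijectively to the satisfying assignments. Put each equation in its own cell and take $\lambda=\delta^5$. The resulting system $P$ differs from $P_0$ by the terms with $d\ne0$ in (3). On the cube of radius $1/\delta$, these terms total at most $\varepsilon=16n\delta^3$.

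At a zero of $P$ in this cube, each $x_i$ is within $2\varepsilon$ of some $x_i^0\in\{0,1\}$. Consequently,
$$|z_c\ell_c(x^0)-1|\le3\varepsilon+6\varepsilon/\delta<10^{-3}.$$
So $x^0$ satisfies every clause, and the zero is within $10^{-3}$ of a zero of $P_0$. In particular, $P$ is admissible.

Conversely, fix a zero of $P_0$, and let $\Lambda$ be the Jacobian of $P_0$ there. Forward substitution gives $\|\Lambda^{-1}\|_\infty\le6$. On the cube of radius $1/30$ about this zero,
$$\|DP-\Lambda\|_\infty\le\tfrac2{30}+42n\lambda\le\tfrac1{12}.$$
The map $\mathrm{id}-\Lambda^{-1}P$ thus has Lipschitz constant at most $1/2$ on this cube. It moves the center by at most $6\varepsilon<1/60$, so it has exactly one fixed point there. The Jacobian $DP$ is invertible at that point, so its order is one. $\square$

### D.2 Proof of Theorem 4

Milnor (1964) proved that a subset of $\mathbb R^D$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{D-1}$ connected components. Apply this to the quadratic system of Appendix C.1, with $D=(K+1)^2$. Isolated realizations are isolated points of its zero set, which gives the upper bound.

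For the lower bound, take $n=\lfloor(K-1)/22\rfloor$. Apply Lemma 5 and Theorem 1 to the formula with $n^2$ variables and no clauses. $\square$

### D.3 Proof of Theorem 5

**Part 1.** Membership in $\exists\mathbb R$ is immediate. Schaefer (2013) proved that it is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball. Add a slack variable to turn the ball into a sphere. The construction in Appendix B.3 then takes polynomial time.

**Part 2.** Compute a rational factorization (1). To the quadratic system of Appendix C.1, add the equations $G=F^\top F$, and take the sum of squares. This is one quartic in $O(K^2)$ variables. The existence of a real zero of a quartic in $D$ variables can be decided in time $2^{O(D)}\mathrm{poly}$ (Renegar, 1992).

For the lower bound, use the sparsification lemma of Impagliazzo, Paturi and Zane (2001). For every $\varepsilon>0$, it rewrites a 3-CNF formula on $v$ variables, in time $2^{\varepsilon v}\mathrm{poly}$, as a disjunction of at most $2^{\varepsilon v}$ 3-CNF formulas on the same variables. Each has $O_\varepsilon(v)$ clauses.

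Lemma 5 and Theorem 1 turn each of these formulas into a matrix of polynomial bit length, with $K=22n+1=O_\varepsilon(\sqrt v)$. An algorithm running in time $2^{o(K^2)}\mathrm{poly}$ would therefore contradict ETH.

**Part 3.** A formula with exactly one satisfying assignment gives a matrix that meets the promise. By part 3 of Theorem 1, an estimate with error $K^{-6}$ determines each $\rho x_i$ to within $5K^{-6}/\delta<0.01$. Since $\rho>10/11$, rounding recovers the assignment.

Now sparsify a uniquely satisfiable formula. Each satisfiable formula in the resulting disjunction is uniquely satisfiable. Run the supposed algorithm on all of them with a time limit, and check the rounded outputs. This solves Unique 3-SAT in time $O(2^{\varepsilon v})$ for every $\varepsilon>0$. Calabro, Impagliazzo, Kabanets and Paturi (2008) proved that 3-SAT then has randomized algorithms with the same property. This contradicts randomized ETH. $\square$

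### D.4 Proof of the Variants in Remark 3

For known drift, take $h=0$ and $\tau=4/3$. Then (9) gives $Z=Q/2$, and equation (10) is absent. A realization exists exactly when (5) has an orthogonal solution. By the proof of Lemma 4, this happens exactly when $\mathcal Z(P)$ is nonempty. The proofs of parts 1 and 2 now apply unchanged.

For short entries, use Behrend's (1946) theorem: there is a set $\mathcal B$ of $n^{1-o(1)}$ integers in $(n/2,n]$ with no three-term arithmetic progression. Such a set can be found by exhaustive search in time $2^{O(n)}$, which is negligible here.

Place the equations of $P_0$ on the $n^{2-o(1)}$ cells with $k+l\in\mathcal B$, and take $\lambda=1$. At such a cell, a term with $d\ne0$ in (3) would require both $k+l\pm d$ to lie in $\mathcal B$. All these terms therefore vanish, and $P=P_0$. The entries of $M_P$ have $O(\log K)$ bits, and the reductions now have $K=v^{1/2+o(1)}$. $\square$

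## References

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32:331–332.

Bolker, E. D. and Roth, B. (1980). When is a bipartite graph a rigid framework? *Pacific J. Math.*, 90:27–44.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.*, 74:386–393.

Chen, Y., Chen, Y., and Zhang, H. (2026). Model-based learning of latent Euclidean embedding from relational data. arXiv:2611.00765.

Chen, Y., Ying, Z., and Zhang, H. (2021). Unfolding-model-based visualization: theory, method and applications. *J. Mach. Learn. Res.*, 22(11):1–51.

Connelly, R., Gortler, S. J., and Theran, L. (2021). Global rigidity of complete bipartite graphs. arXiv:2105.01389.

Gortler, S. J., Holmes-Cerfon, M., and Theran, L. (2025). Higher order rigidity and energy. arXiv:2506.03108.

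Gwoździewicz, J. (1999). The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.*, 74:364–375.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530.

Kapovich, M. and Millson, J. J. (2002). Universality theorems for configuration spaces of planar linkages. *Topology*, 41:1051–1107.

Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38:213–221.

Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15:275–280.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13:255–299.

Saxe, J. B. (1979). Embeddability of weighted graphs in $k$-space is strongly NP-hard. In *Proc. 17th Allerton Conference*, 480–489.

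Schaefer, M. (2013). Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, 461–482. Springer.

Schönemann, P. H. (1970). On metric multidimensional unfolding. *Psychometrika*, 35:349–366.

Stachel, H. (1999). Higher-order flexibility for a bipartite planar framework. In *Advances in Multibody Systems and Mechatronics*. TU Graz.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376:406–443.

Whiteley, W. (1984). Infinitesimal motions of a bipartite framework. *Pacific J. Math.*, 110:233–255.
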